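# On the Convergence of Link Control Parameters in Stochastic Max-Min Fair Rate Control with Tied Bottlenecks

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the stochastic approximation algorithm of Abraham and Kumar, each link adjusts a control parameter from noisy capacity measurements, and each session obeys the smallest parameter on its route. When bottlenecks are tied, the max-min fair rates are unique but the parameters that produce them need not be. We ask whether the parameters still converge. For bounded martingale difference noise and nonincreasing gains with $\sum a_k=\infty$ and $\sum a_k^2<\infty$, we prove that they converge almost surely on every network if and only if $\sum a_k^{3/2}<\infty$. One network of 24 links, updated synchronously, defeats every such gain sequence that fails this test. Its session rates converge, while control of certain routes passes back and forth between two links for ever.

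## 1 Introduction

Abraham and Kumar [1, 2] compute max-min fair rates over links of random capacity by running Hayden's iteration [5] with decreasing gains $a_k$. Each link $l$ holds a *link control parameter* (LCP) $\eta_l$, which it raises when it sees spare capacity and lowers when it is overloaded. Their convergence theorem assumes that only one LCP vector produces the fair rates. This already fails for two equal links in series.

Without that assumption, does the network eventually decide which links are in control? The session rates do not answer this question. Yet the LCPs are the entire state of the algorithm, and they are what a newly arriving session would be told. For bounded martingale difference noise and nonincreasing Robbins–Monro gains, we obtain the following answer.

- On every network, the number of swings of any fixed size that an LCP makes in $n$ steps is almost surely $O(1+\sum_{k<n}a_k^{3/2})$. Minimum rates, bounded delays and random updating are allowed.
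- There is one network on which the synchronous algorithm attains this order whenever $\sum a_k^{3/2}=\infty$, almost surely and from every initial state.

For $a_k=(k+1)^{-\kappa}$, the familiar range $1/2<\kappa\le1$ therefore splits at $\kappa=2/3$.

The closest networking result is that of Voice and Raina [11]. For a deterministic model of a related protocol, they noted that ties give a continuum of equilibria and proved that, without delays, the rates still converge. Their analysis of delays assumes one bottleneck per route, and that of [13] assumes a fixed assignment of bottlenecks.

In stochastic approximation, Bravo and Cominetti [4] showed that $\kappa>2/3$ is sufficient for convergence to a fixed point of a nonexpansive map. We borrow their device of subtracting filtered noise, but do not use nonexpansiveness. Zhang, Huo, Chen and Xie [12] showed that a nonsmooth contraction run with constant gain $a$ can have a bias of order $\sqrt a$ about its unique fixed point. A bias of this kind drives our example. Noise-induced motion along a smooth manifold of equilibria goes back to Katzenberger [6]. It has size $a_k^2$ per step, which is summable here. Likewise, Kong's recent example of nonconvergence on a flat critical set [7] has $\sum a_k^2=\infty$. Our example has square-summable gains, and it converges when the noise is switched off.

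Section 2 recalls the facts about fairness that we need, and Section 3 explains the exponent. Section 4 states the results and proves the upper bound. Section 5 constructs the example, which is the main part of the work. Section 6 contains some remarks. Four technical lemmas are proved in the Appendix.

### 1.1 The Network Model and Notation

We follow the notation of [1].

- $\mathcal L,\mathcal S$: the finite sets of links and sessions.
- $\mathcal L_s$: the route of session $s$, a nonempty set of links.
- $\mathcal S_l$: the sessions that use link $l$.
- $\mu_s\ge0$: the minimum rate of session $s$.
- $C_l$ and $C_l^{\max}$: the mean capacity of link $l$ and the ceiling on its LCP. We assume $\sum_{s\in\mathcal S_l}\mu_s<C_l<C_l^{\max}$.
- $r_s(\eta)=\max(\mu_s,\min_{l\in\mathcal L_s}\eta_l)$ and $f_l(\eta)=\sum_{s\in\mathcal S_l}r_s(\eta)$: the session rates and link flows.

For vectors, $|\cdot|$ is the maximum norm, and scalar functions act coordinatewise. We write $x^+=\max(x,0)$ and
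$$b_k=\sqrt{a_k},\qquad \Theta_n=1+\sum_{k<n}a_k^{3/2}.$$

## 2 Max-Min Fairness with Tied Bottlenecks: A Brief Review

A rate vector is feasible if it respects the minimum rates and the capacities $C_l$. We use the following characterisation.

**Theorem 2.1** ([1, Theorem 2.1]) *A feasible vector $r^*$ is max-min fair if and only if every session $s$ has a bottleneck, that is, a link $l\in\mathcal L_s$ with $\sum_{u\in\mathcal S_l}r_u^*=C_l$ and $r_u^*\le\max(\mu_u,r_s^*)$ for all $u\in\mathcal S_l$.*

Since $\sum_{u\in\mathcal S_l}\mu_u<C_l$, every $r_s^*$ is positive. Call an LCP vector $\eta$ *fair* if $r(\eta)=r^*$.

If one session crosses two links of capacity $C$, every $\eta$ with $\min(\eta_1,\eta_2)=C$ is fair. Both links are saturated, but only the one with the smaller LCP controls the session. The other can change its LCP without changing its load.

## 3 Motivating the Exponent 3/2

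This section is heuristic and is not used in the proofs.

A link that controls a session feels a restoring force, so its LCP fluctuates on the scale $\sqrt{a_k}$. A session that takes the minimum of several such LCPs has a mean rate error on the same scale.

Now let that session also cross a saturated link that controls nothing. This link integrates the error with no restoring force, and so moves by about $a_k^{3/2}$ per step. If these amounts are summable, it comes to rest.

Otherwise it may travel far enough to take control of a route, which changes the errors seen by other links. We shall arrange for these changes to follow one another in a cycle that cannot die out.

## 4 The Algorithm and the Main Results

### 4.1 The Update Expression and Some Assumptions

Link $l$ performs the update
$$\eta_l(k+1)=\Big[\eta_l(k)+a_k\gamma_l(k)\Big(C_l+\omega_l(k)-\sum_{s\in\mathcal S_l}\max\big(\mu_s,\min_{j\in\mathcal L_s}\eta_j(k-\tau^s_{lj}(k))\big)\Big)\Big]_0^{C_l^{\max}}. \tag{1}$$
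The brackets denote truncation to $[0,C_l^{\max}]$, which also contains the initial values. Here $\omega_l$ is the capacity noise and $\tau^s_{lj}$ is a delay. The factor $\gamma_l(k)$ is a relative gain, equal to zero when link $l$ does not update.

**Assumption 4.1** *The gains $a_k>0$ are deterministic and nonincreasing, with $\sum a_k=\infty$ and $\sum a_k^2<\infty$.*

**Assumption 4.2** *The delays lie in $\{0,\dots,D\}$. The sequence $\eta(k)$ is adapted to a filtration $(\mathcal F_k)$. The variables $\gamma_l(k)\ge0$ and $\omega_l(k)$ are $\mathcal F_{k+1}$-measurable and uniformly bounded. For some constant $\gamma_0>0$,*
$$\mathbb E[\gamma_l(k)\mid\mathcal F_k]\ge\gamma_0,\qquad \mathbb E[\gamma_l(k)\omega_l(k)\mid\mathcal F_k]=0 .$$

The *synchronous algorithm* has $\gamma_l\equiv1$ and no delays. Unlike [1], we index the gains by a common clock and take the capacity measurements to be unbiased. We make no uniqueness assumption.

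### 4.2 Statement of the Results

Let $J_l(\epsilon,n)$ be the largest $J$ for which there are indices $p_1<q_1\le p_2<\dots<q_J\le n$ with $\eta_l(p_j)-\eta_l(q_j)\ge\epsilon$ for every $j$. This counts the downward swings of size $\epsilon$.

**Theorem 4.1** *Let Assumptions 4.1 and 4.2 hold. On every network, almost surely, $r(\eta(k))\to r^*$ and $J_l(\epsilon,n)=O(\Theta_n)$ for all $l$ and all $\epsilon>0$. In particular, if $\sum a_k^{3/2}<\infty$, then $\eta(k)$ converges almost surely to a fair LCP vector, which may be random.*

**Theorem 4.2** *There is a network with 24 links, zero minimum rates, and bounded zero-mean noise, i.i.d. in time and independent across links, with the following property. It contains six two-link routes $\{P_i^+,P_i^-\}$ whose sessions have the same fair rate $\bar r$. Run the synchronous algorithm with a common ceiling $C^{\max}$, any initial vector, and any gains satisfying Assumption 4.1 and $\sum a_k^{3/2}=\infty$. Then almost surely, for every $i$:*

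*(i) both $(\bar r,C^{\max})$ and $(C^{\max},\bar r)$ are limit points of $(\eta_{P_i^+}(k),\eta_{P_i^-}(k))$;*

*(ii) $\liminf_n J_l(\epsilon,n)/\Theta_n>0$ for $l=P_i^\pm$ and $0<\epsilon<C^{\max}-\bar r$.*

**Corollary 4.1** *Gains satisfying Assumption 4.1 make the LCPs converge almost surely for every network and every model satisfying Assumption 4.2 if and only if $\sum a_k^{3/2}<\infty$. For $a_k=(k+1)^{-\kappa}$ with $1/2<\kappa\le1$, the worst-case number of swings in $n$ steps is bounded if $\kappa>2/3$, of order $\log n$ if $\kappa=2/3$, and of order $n^{1-3\kappa/2}$ if $\kappa<2/3$.*

### 4.3 Proving Theorem 4.1

For a nonnegative sequence $X$, write $X\preceq c$ if
$$\sum_{k=p}^{q-1}a_kX_k\le c\,(\Theta_q-\Theta_p)+o(1)\qquad\text{as }p\to\infty,\text{ uniformly in }q>p.$$
Thus $X_k$ is at most $c\,b_k$ on average. Call $X$ *small* if $X_k\to0$ and $X\preceq c$ for some finite $c$. Sums and positive multiples of small sequences are small, as are nonnegative sequences that they eventually dominate.

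These notions are applied path by path, and "for large $k$" allows a random threshold. We often use the fact that $\sum a_kM_k$ converges almost surely when the $M_k$ are uniformly bounded martingale differences.

With $\bar\gamma_l(k)=\mathbb E[\gamma_l(k)\mid\mathcal F_k]$, the increment in (1) before truncation is
$$a_k\big(\bar\gamma_l(k)\,(C_l-f_l(\eta(k)))+M_l(k)+O(a_{k-D})\big). \tag{2}$$
Here $M_l=(\gamma_l-\bar\gamma_l)(C_l-f_l)+\gamma_l\omega_l$ is a bounded martingale difference. The delay term is small, because $\sum a_ka_{k-D}<\infty$.

We need three lemmas, whose proofs are in the Appendix.

**Lemma 4.1** *Let $X,Y\ge0$ and $\lambda>0$ satisfy $X_{k+1}\le(1-\lambda a_k)X_k+a_kY_k$ for large $k$. If $Y_k\to0$, then $X_k\to0$. If in addition $Y\preceq c$, then $X\preceq c/\lambda$.*

**Lemma 4.2** *Let $\theta$ be adapted, with $\theta_{k+1}=(1-\lambda a_k)\theta_k+a_kM_k$ for large $k$. Suppose $\lambda,K>0$ and the $M_k$ are martingale differences with $|M_k|\le K$. Then almost surely $\theta_k\to0$ and $|\theta|\preceq3K/\sqrt\lambda$.*

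**Lemma 4.3** *The following hold almost surely, for any small $X$ and any $c,K,x_0>0$.*

*(i) If $x_0<C_l^{\max}$ and $C_l-f_l\ge c(x_0-\eta_l)^+-K(\eta_l-x_0)^+-X$ for large $k$, then $(x_0-\eta_l)^+$ is small.*

*(ii) Let $y=\min_{l\in\mathcal B}\eta_l$ for a nonempty set $\mathcal B$ of links. If $C_l-f_l\le-c(y-x_0)^++X$ for all $l\in\mathcal B$ and large $k$, then $(y-x_0)^+$ is small.*

The next lemma is a quantitative form of the induction on fair rates used in [1] and [11].

**Lemma 4.4** *Almost surely, $|r_s(\eta(k))-r_s^*|$ is small for every session $s$.*

**Proof:** Let $\alpha$ be one of the fair rates, and assume the claim for all sessions whose fair rate is below $\alpha$. Define the convex nondecreasing functions
$$F_l(x)=\sum_{u\in\mathcal S_l:\,r_u^*<\alpha}r_u^*+\sum_{u\in\mathcal S_l:\,r_u^*\ge\alpha}\max(\mu_u,x).$$
Then $F_l(\alpha)\le\sum_{u\in\mathcal S_l}r_u^*\le C_l$. By the induction hypothesis, $f_l(\eta)\le F_l(\eta_l)+X$ for a small $X$.

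Suppose that $0<x_0<C_l^{\max}$, $F_l(x_0)\le C_l$ and $F_l(0)<C_l$. Convexity and the Lipschitz bound on $F_l$ give, for $x\ge0$,
$$C_l-F_l(x)\ge\frac{C_l-F_l(0)}{x_0}(x_0-x)^+-|\mathcal S_l|\,(x-x_0)^+ .$$
Under these three conditions, Lemma 4.3(i) therefore shows that
$$(x_0-\eta_l)^+\text{ is small.}\tag{3}$$
Now fix a session $s$ with $r_s^*=\alpha$.

*Part 1: $(\alpha-r_s)^+$ is small.* This is trivial if $\mu_s=\alpha$. Otherwise $F_l(0)<F_l(\alpha)\le C_l$ for every $l\in\mathcal L_s$, and (3) applies with $x_0=\alpha$.

*Part 2: $(r_s-\alpha)^+$ is small.* Let $\mathcal B=\{l\in\mathcal L_s:F_l(\alpha)=C_l\}$. This set contains a bottleneck of $s$, so it is nonempty. Put $y=\min_{l\in\mathcal B}\eta_l$.

Choose $x_0>\alpha$ with $F_l(x_0)<C_l$ for all $l\in\mathcal L_s\setminus\mathcal B$. Then (3) applies to those links. As $y$ is bounded, there are $c>0$ and a small $X$ with
$$(r_s-\alpha)^+\ge\min\big(x_0-\alpha,(y-\alpha)^+\big)-X\ge c(y-\alpha)^+-X .$$

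Each $l\in\mathcal B$ is saturated by $r^*$, and each $u\in\mathcal S_l$ has $r_u^*\le\alpha$ or $r_u^*=\mu_u$. Hence $(r_u^*-r_u)^+$ is small, by the induction hypothesis, by Part 1, or because it vanishes. Since
$$C_l-f_l\le-(r_s-\alpha)^++\sum_{u\in\mathcal S_l}(r_u^*-r_u)^+,$$
Lemma 4.3(ii) shows that $(y-\alpha)^+$ is small. Finally, $r_s\le\max(\alpha,y)$. □

**Proof of Theorem 4.1:** The rates converge by Lemma 4.4. Also $C_l-f_l\ge-\sum_s|r_s-r_s^*|$, so the increment (2) is at least $a_k(M_l(k)-X_k)$ for a small $X$.

Suppose $\eta_l(p)-\eta_l(q)\ge\epsilon$ with $p<q$. Let $j$ be the last index in $[p,q]$ with $\eta_l(j)\ge\eta_l(p)$. The ceiling does not act between $j$ and $q$, so
$$\epsilon\le\sum_{k=j}^{q-1}a_k(X_k-M_l(k)).$$
For large $p$ this forces $\sum_{k=p}^{q-1}a_kX_k\ge\epsilon/2$. Since $\sum_{k<n}a_kX_k=O(\Theta_n)$, the bound on $J_l$ follows.

A bounded sequence with finitely many downward swings of each size converges. The limit is fair because $r(\cdot)$ is continuous. □

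## 5 A Network Whose Bottlenecks Rotate

The proof of Theorem 4.2 has two steps.

1. We build networks in which differences of LCPs approximately follow a prescribed relay equation $\dot m=A\,\mathrm{sgn}(m)$ on the time scale $\Theta_k$.
2. We choose $A$ so that the noise expels $m$ from the centre of its range, after which it circulates for ever.

### 5.1 The Construction

Let $d\ge2$, and let $A$ be a $d\times d$ matrix with entries in $\{-1,0,1\}$ and $A_{ii}=-1$. Let $N$ be a large integer. For each $i\le d$ there are four links $Z_i,W_i,P_i^+,P_i^-$. All minimum rates are zero. For each $i$ we create the following sessions.

| Number | Route | Nominal rate |
|---|---|---|
| $N$ | $Z_i,W_i,P_i^+,P_i^-$ | $N$ |
| $N^2$ | $W_i$ | $2N$ |
| $N^2$ | $P_i^+,P_i^-$ | $2N$ |

For each $j\le d$ we add two *probe* sessions $(j,+)$ and $(j,-)$ of nominal rate $2N$. Both use every $W_i$ with $i\ne j$. Their other links are assigned, for each $i\le d$, as follows.

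- If $A_{ij}=-1$, probe $(j,\pm)$ uses $P_i^\pm$. In particular it uses $P_j^\pm$.
- If $A_{ij}=+1$, probe $(j,\pm)$ uses $P_i^\mp$.

Let $C_l$ be the total nominal rate through $l$. By Theorem 2.1 the nominal rates are max-min fair. Indeed, $Z_i$ is a bottleneck for the sessions crossing it, and every other session has the largest rate in the network.

Let $\zeta_l(k)$ be independent fair $\pm1$ variables, and let $0<\sigma\le1$. Put
$$\omega_{Z_i}=-\sqrt2\,N^{3/2}\zeta_{Z_i},\qquad \omega_l=\sigma\zeta_l\ \text{ for all other links.}$$
The capacities $C_l+\omega_l$ are positive when $N>2$. We run the synchronous algorithm with a common ceiling $C^{\max}$, and write
$$m_i=\eta_{P_i^+}-\eta_{P_i^-},\qquad \zeta_i'=\zeta_{P_i^+}-\zeta_{P_i^-},\qquad \xi_i=1-\eta_{Z_i}/N,\qquad B=C^{\max}-2N .$$

The links have the following roles. Link $Z_i$ generates a fluctuation $\xi_i$, which is copied both by $W_i$ and by the smaller LCP of the pair $P_i^\pm$. A probe that crosses $W_i$ can therefore load $P_i^+$ or $P_i^-$ while being almost unaffected by it. This makes the coupling between pairs one-way.

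### 5.2 Reduction to a Relay Equation

By Lemma 4.4, almost surely $\eta_{W_i}\to2N$ and $\min_\pm\eta_{P_i^\pm}\to2N$. The same lemma then gives $\eta_{Z_i}\to N$. In particular,
$$\eta_{P_i^\pm}=2N+(\pm m_i)^++o(1),\qquad\limsup_k|m(k)|\le B. \tag{4}$$

For large $k$, truncation can act only on the larger LCP of a pair, and it leaves the minimum of the pair unchanged. Denote its effect on $m(k+1)$ by $-\Lambda(k)$. Then $\Lambda(k)=O(a_k)$, and
$$\pm\Lambda_i(k)>0\quad\Longrightarrow\quad m_i(k+1)=\pm B+o(1). \tag{5}$$

For $x\in\mathbb R$ and $z\in\mathbb R^d$, define
$$R_j(z)=\big(\min_{i\ne j}z_i-z_j\big)^+,\qquad\phi_j(x,z)=\mathrm{sgn}(x)\min(|x|,R_j(z)).$$
The function $\phi_j$ is Lipschitz and positively homogeneous, and $|\phi_j|\le2|z|$.

Let $g$ be a standard Gaussian vector in $\mathbb R^d$. Put $R=R_1(g)$, $\beta=\mathbb ER$ and $h(x)=\mathbb E\phi_j(x,g)$, which does not depend on $j$. Then $h$ is odd and increasing, with $h(\pm\infty)=\pm\beta$. Its derivative $h'(x)=\mathbb P(R>|x|)$ is Lipschitz and nonincreasing in $|x|$, and $h'(0)=1/d$.

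**Theorem 5.1** *Fix $d$ and $0<\delta\le1$. For all sufficiently large $N$ the following holds, for every $A$, $\sigma$, ceiling and initial vector, and all gains satisfying Assumption 4.1. There are a bounded adapted sequence $\tilde m$ and bounded martingale differences $\tilde M$ such that, almost surely, $\tilde m-m\to0$ and, for large $k$,*
$$\tilde m(k+1)=\tilde m(k)+a_k\Big(b_kA\,h\big(\tilde m(k)/b_k\big)+\sigma\zeta'(k)+\tilde M(k)+E(k)\Big)-\Lambda(k), \tag{6}$$
*where $|\tilde M(k)|\le\delta$ and $|E|\preceq\delta$.*

**Proof:** Throughout, $k$ is large and $K$ denotes constants that depend only on $d$.

*Part 1: the links copy $\xi$.* The sessions through $Z_i$ have rate $N-N\xi_i$, so
$$\xi_i(k+1)=(1-Na_k)\xi_i(k)+a_k\sqrt{2N}\,\zeta_{Z_i}(k). \tag{7}$$
Lemma 4.2 gives $|\xi|\preceq K$.

Call $\{W_i\}$ and $\{P_i^+,P_i^-\}$ the *blocks* of index $i$. For such a block $I$, let $w_I=\min_{l\in I}\eta_l-2N-\xi_i$. Put $e=\max_I|w_I|$, the maximum being over all blocks.

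The rate of a probe differs from $2N$ by at most $|\xi|+e$. Hence the total deviation $\pi_l$ of the probes on link $l$ satisfies $|\pi_l|\le2d(|\xi|+e)$. For $l\in I$, the increment of $\eta_l-\xi_i$ before truncation is
$$a_k\big(-N^2w_I-\pi_l+N\xi_i+\sigma\zeta_l-\sqrt{2N}\zeta_{Z_i}\big).$$

Define $\theta_l(0)=0$ and
$$\theta_l(k+1)=(1-N^2a_k)\theta_l(k)+a_k\big(\sigma\zeta_l-\sqrt{2N}\zeta_{Z_i}\big).$$
By Lemma 4.2, $\theta\to0$ and $|\theta|\preceq KN^{-1/2}$.

Let $z_I=\min_{l\in I}(\eta_l-\theta_l)-2N-\xi_i$. Truncation does not affect $z_I$, and $|z_I-w_I|\le|\theta|$. Therefore
$$|z_I(k+1)|\le(1-N^2a_k)|z_I|+a_k\big(2N^2|\theta|+2d(|\xi|+|z|+|\theta|)+N|\xi|\big).$$
Take the maximum over $I$. For $N^2\ge4d$, Lemma 4.1 applies with $\lambda=N^2/2$ and gives $|z|\preceq KN^{-1/2}$. Hence
$$e\to0,\qquad e\preceq KN^{-1/2}. \tag{8}$$

*Part 2: the drift of $m$.* The deviation of probe $(j,\pm)$ from $2N$ is within $e$ of
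$$\min\big(\xi_j+(\pm m_j)^+,\ \min_{i\ne j}\xi_i\big).$$
To see this, note that for $i\ne j$ the probe uses $W_i$, and both links $P_i^\pm$ have LCP at least $2N+\xi_i-e$.

The rate of $(j,+)$ minus that of $(j,-)$ is thus within $2e$ of $\phi_j(m_j,\xi)$. Sessions other than probes load $P_i^+$ and $P_i^-$ equally. The choice of routes now gives
$$m_i(k+1)=m_i(k)+a_k\Big(\sum_jA_{ij}\phi_j(m_j,\xi)+e_i'+\sigma\zeta_i'\Big)-\Lambda_i,\qquad|e_i'|\le2de. \tag{9}$$

*Part 3: averaging over $\xi$.* We use a perturbed test function, as in [8]. Fix $0<\varrho<1$ and let $T=\log(1/\varrho)$. Constants $K_\varrho$ may depend on $\varrho$ and $d$.

Let $(Y_0,Y)\in[-1,1]^{1+d}$ be independent of $g$, with a smooth density on $\mathbb R^{1+d}$. Define
$$\chi_j(x,z)=\int_0^T\mathbb E\,\phi_j\big(x+\varrho Y_0,\ e^{-t}z+\sqrt{1-e^{-2t}}\,g+\varrho Y\big)\,dt .$$
Its derivatives of orders one to three are bounded by $K_\varrho$.

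The integrand is the Ornstein–Uhlenbeck semigroup, with generator $\mathcal G=\operatorname{tr}\nabla_z^2-z\cdot\nabla_z$, applied to a mollification of $\phi_j$. So $\mathcal G\chi_j$ equals the integrand at $t=T$ minus the integrand at $t=0$. Since $\phi_j$ is Lipschitz,
$$|\mathcal G\chi_j(x,z)+\phi_j(x,z)-h(x)|\le K\varrho\,(1+|z|). \tag{10}$$

By homogeneity, $b\chi_j(x/b,z/b)$ is given by the same integral with $(Y_0,Y,g)$ multiplied by $b$. This has three consequences.

- Its absolute value is at most $K_\varrho(|z|+b)$.
- It is $K_\varrho$-Lipschitz in $b$.
- For $|x|\ge1$ and sufficiently small $|z|+b$, its $x$-derivative is $O(b^2)$. This follows from Chebyshev's inequality, because $\partial_x\phi_j$ is the indicator of $\{|x|<R_j\}$.

Set $\psi_j(k)=b_k\chi_j(m_j(k)/b_k,\xi(k)/b_k)$ and $\tilde m=m+N^{-1}A\psi$. The first consequence gives
$$|\tilde m-m|\le K_\varrho N^{-1}(|\xi|+b_k)\to0. \tag{11}$$

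In $\psi_j(k+1)$, replacing $b_{k+1}$ by $b_k$ costs at most $K_\varrho(b_k-b_{k+1})$. Ignoring $\Lambda_j$ costs $O(a_k^2)$, by (5) and the third consequence.

Now expand to second order using (7) and (9). The drifts in those equations tend to zero, and the Taylor remainder is $O(a_k^3/b_k^2)=O(a_k^2)$. We obtain
$$\frac{\psi_j(k+1)-\psi_j(k)}N=a_k\Big(b_k\,\mathcal G\chi_j(m_j/b_k,\xi/b_k)+M_j'+E_j'\Big).$$
The term in $\mathcal G$ comes from the drift $-N\xi$ and the noise covariance $2N\cdot\mathrm{Id}$ in (7). The martingale difference $M_j'$ collects the linear and the centred quadratic noise terms, so $|M_j'|\le K_\varrho(N^{-1/2}+b_k)$. The rest, including the contributions of the drift and variance of $m_j$, satisfies
$$|E_j'|\le K_\varrho N^{-1}(b_k+|\xi|+e)+o(b_k)+K_\varrho(b_k-b_{k+1})/a_k .$$

Combine this expansion with (9). Use homogeneity and (10) to replace $\phi_j(m_j,\xi)+b_k\mathcal G\chi_j$ by $b_kh(m_j/b_k)$. Then use (11) to replace $m$ by $\tilde m$ inside the Lipschitz function $h$. This gives (6) with $\tilde M=AM'$ and
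$$|E|\le K\varrho(b_k+|\xi|)+Ke+K|E'|+K_\varrho N^{-1}(b_k+|\xi|).$$
By (8) and $|\xi|\preceq K$, we have $|E|\preceq K\varrho+K_\varrho N^{-1/2}$. Choose first $\varrho$ and then $N$. □

Assume from now on that $\Theta_n\to\infty$. For an index $p$, interpolate linearly the values $\tilde m(k)$, $k\ge p$, placed at the times $\beta(\Theta_k-\Theta_p)$. A *limit path* is a locally uniform limit of these functions along a sequence $p\to\infty$. Let $\mathrm{Sgn}(x)=\{\mathrm{sgn}\,x\}$ for $x\ne0$, and $\mathrm{Sgn}(0)=[-1,1]$.

**Lemma 5.1** *Almost surely, every sequence $p\to\infty$ has a subsequence that yields a limit path. Every limit path $\bar m$ is Lipschitz with values in $[-B,B]^d$. There are measurable $v_i(t)\in\mathrm{Sgn}(\bar m_i(t))$ such that, for almost every $t$,*
$$\dot{\bar m}_i\ge(Av)_i-\delta/\beta\ \text{ if }\bar m_i<B,\qquad\dot{\bar m}_i\le(Av)_i+\delta/\beta\ \text{ if }\bar m_i>-B. \tag{12}$$

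**Proof:** See the Appendix.

### 5.3 Proving Theorem 4.2

Take $d=6$. Split the coordinates into two groups, $x=(m_1,m_2,m_3)$ and $y=(m_4,m_5,m_6)$. For $v\in\mathbb R^6$, put $S=v_1+v_2+v_3$ and $S'=v_4+v_5+v_6$, and define $A$ by
$$(Av)_i=S-S'-2v_i\quad(i\le3),\qquad(Av)_i=S+S'-2v_i\quad(i\ge4).$$
This matrix has entries $\pm1$ and diagonal $-1$. Each coordinate opposes itself, but its two partners reinforce it, and the two groups drive each other in a rotation. The resulting outward spiral is reminiscent of unstable queueing networks [10].

Let $\mathcal O$ be the closed set on which, in at least one group, all three coordinates are $\ge3B/4$ or all three are $\le-3B/4$. We first show that $\tilde m$ cannot avoid $\mathcal O$. As in [9], noise provides the escape from an unstable equilibrium. Here that equilibrium is visible only on the scale $b_k$.

**Lemma 5.2** *There are absolute constants $\sigma,\delta_0>0$ such that, for this $\sigma$ and any $\delta\le\delta_0$, almost surely $\tilde m(k)\in\mathcal O$ infinitely often.*

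**Proof:** *Part 1: a test function.* Let $\sum_{i\sim j}$ run over the six unordered pairs of distinct indices in the same group. With $H(t)=\int_0^th$, put
$$U(m)=\sum_iH(m_i)-\frac53\sum_{i\sim j}H\Big(\frac{m_i-m_j}2\Big),\qquad Q(m)=\sum_{i\sim j}(m_i-m_j)^2 .$$
Then $|\partial_iU|\le3\beta$, and $\nabla^2U$ is bounded and Lipschitz. Since $|H(t)-th(t)|\le\mathbb ER^2/2$, the function $bU(m/b)$ is Lipschitz in $b$, uniformly in $m$.

Write $v=h(m)$, $\|v\|^2=\sum v_i^2$ and $\Xi=\sum_{i\sim j}(v_i-v_j)^2$. The identity $S^2+S'^2=3\|v\|^2-\Xi$ gives
$$v\cdot Av=\|v\|^2-\Xi,\qquad\Xi\le3\|v\|^2 .$$
For $i\sim j$ we have $(Av)_i-(Av)_j=-2(v_i-v_j)$. As $h$ is increasing, this shows that $\nabla Q(m)\cdot Ah(m/b)\le0$ for all $b>0$.

Since $h'$ is even and nonincreasing on $[0,\infty)$, we also have $|v_i-v_j|\le2h(|m_i-m_j|/2)$. Hence
$$\nabla U\cdot Av=\|v\|^2-\Xi+\frac53\sum_{i\sim j}h\Big(\frac{m_i-m_j}2\Big)(v_i-v_j)\ \ge\ \|v\|^2-\frac\Xi6\ \ge\ \frac{\|v\|^2}2 .$$
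The right side is bounded away from zero outside any neighbourhood of the origin. At the origin,
$$\operatorname{tr}\nabla^2U(0)=6h'(0)-5h'(0)>0.$$
We can therefore fix $\sigma\in(0,1]$ and $c_0>0$ such that
$$\nabla U(m)\cdot Ah(m)+\sigma^2\operatorname{tr}\nabla^2U(m)\ge c_0\qquad\text{for all }m\in\mathbb R^6. \tag{13}$$

*Part 2: escape.* Let
$$V_k(m)=b_kU(m/b_k)-\frac{8\beta}BQ(m).$$
On $\{|m|\le2B\}$ these functions are uniformly bounded, and their gradients are bounded by an absolute constant. Consider a sample path with $\tilde m(k)\notin\mathcal O$ for all large $k$.

On this path, truncation eventually cannot decrease $V_k$. Indeed, suppose $\Lambda_i(k)>0$. By (4) and (5), coordinate $i$ equals $B+o(1)$ and no coordinate exceeds $B+o(1)$. Some coordinate of its group is below $3B/4+o(1)$. Thus $\partial_iQ\ge B/2-o(1)$ and $\partial_iV_k\le-\beta+o(1)$ along the truncation step. The case $\Lambda_i<0$ is symmetric.

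The term $a_kE$ in (6) changes $V_k$ by at most $Ka_k|E|$. Passing from $V_k$ to $V_{k+1}$ costs at most $K(b_k-b_{k+1})$. Expand $V_k$ to second order in the other terms of (6), noting that $\zeta'$ has covariance $2\cdot\mathrm{Id}$. By (13) and the inequality for $\nabla Q$,
$$V_{k+1}(\tilde m(k+1))-V_k(\tilde m(k))\ge a_k^{3/2}\big(c_0-K\delta-o(1)\big)-Ka_k|E|-K(b_k-b_{k+1})+a_kM''_k .$$
Here $K$ is absolute. The term $K\delta$ covers the quadratic terms that involve $\tilde M$, and
$$M''_k=\nabla V_k(\tilde m)\cdot(\sigma\zeta'+\tilde M)+\tfrac12\sigma^2b_k\big(\zeta'\cdot\nabla^2U\,\zeta'-2\operatorname{tr}\nabla^2U\big),$$
with $\nabla^2U$ evaluated at $\tilde m(k)/b_k$, is a bounded martingale difference.

Sum over $k$ and use $|E|\preceq\delta$. If $2K\delta<c_0$, we find that $V_k(\tilde m(k))\to\infty$, which is impossible. □

**Lemma 5.3** *Let $\delta\le\beta/10$. Let $(x,y)$ be a Lipschitz path in $[-B,B]^6$ that satisfies (12) and starts in $\mathcal O$. Then it visits the four sets*
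$$\{y=B\mathbf 1\},\quad\{x=-B\mathbf 1\},\quad\{y=-B\mathbf 1\},\quad\{x=B\mathbf 1\}$$
*in cyclic order for ever. The first of these visits, and each subsequent one, takes time at most $B$.*

**Proof:** The quarter turn $(x,y)\mapsto(y,-x)$ preserves (12). Put $\underline x=\min_ix_i$ and $\underline y=\min_iy_i$. It suffices to show that if $\underline x(0)\ge3B/4$, then $\underline y$ reaches $B$ within time $B$.

Work up to the first time at which $\underline y=B$ or $\underline x=0$. Until then $S=3$.

For almost every $t$, the derivative of $\underline y$ equals that of every coordinate attaining the minimum. Among these, choose $j$ with the least $v_j$. As $\mathrm{Sgn}$ is monotone, $v_j$ is the least of $v_4,v_5,v_6$. Hence
$$(Av)_j=3+S'-2v_j\ge3+v_j.$$
So $\underline y$ grows at rate at least $1.9$, and at rate at least $3.9$ once it is positive. It is negative for a time at most $B/1.9$, zero at no more than one instant, and positive for a time at most $B/3.9$.

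For $i\le3$ we have $(Av)_i=1-S'$. This is at least $0$ when $\underline y<0$, and is always at least $-2$. Also $\dot x_i=0$ almost everywhere on $\{x_i=B\}$. Therefore
$$\underline x\ge B\Big(\frac34-\frac{0.1}{1.9}-\frac{2.1}{3.9}\Big)>0$$
throughout. The interval thus ends with $\underline y=B$, and its length is at most $B/1.9+B/3.9<B$. □

**Proof of Theorem 4.2:** Take $\sigma$ from Lemma 5.2, put $\delta=\min(1,\delta_0,\beta/10)$, and take $N>2$ from Theorem 5.1. This fixes a network with 24 links and $\bar r=2N$, independently of the gains.

Fix $0<\epsilon<B$. We claim that for every sufficiently large $p$ with $\tilde m(p)\in\mathcal O$, there is $q>p$ such that:

- $\tilde m(q)\in\mathcal O$ and $\beta(\Theta_q-\Theta_p)\le9B$;
- each of the twelve LCPs $\eta_{P_i^\pm}$ makes a downward swing of size $\epsilon$ within $[p,q]$.

Suppose not. A sequence of exceptional $p$ then yields a limit path that starts in $\mathcal O$. By Lemma 5.3, this path completes eight successive visits within time $8B$. In doing so, each coordinate passes from $B$ to $-B$ and from $-B$ to $B$. The last visit is to an interior point of $\mathcal O$. Locally uniform convergence and (4) give both properties for large $p$ in the subsequence, a contradiction.

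Lemma 5.2 supplies a first index $p$, and iterating the claim gives
$$J_l(\epsilon,n)\ge\frac{\beta\,\Theta_n}{9B}-O(1)\qquad\text{for }l=P_i^\pm.$$
This proves (ii). Letting $\epsilon\uparrow B$ and using (4) proves (i). □

## 6 Final Remarks

The rotation is caused entirely by the noise. If $M_l\equiv0$ in (2), the proof in Section 4.3 runs with every bound $\preceq c$ replaced by $\preceq0$. The LCPs then converge for all gains satisfying Assumption 4.1. With noise, every limit point of the example is still a fair LCP vector, and hence a rest point of the mean differential equation studied in [1].

Abraham and Kumar close [1] by calling for further study of the choice of gains. Our results bear on this in three ways.

1. Gains of order $1/k$ are safe. So are all gains in Assumption 4.1 that meet Assumption 4.6 of [1], which requires $\sum_{k\le xn}a_k\big/\sum_{k\le n}a_k\to1$ for $0<x\le1$. That condition gives $\sum_{k\le n}a_k=n^{o(1)}$, hence $a_n\le n^{-1+o(1)}$ and $\sum a_k^{3/2}<\infty$.
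2. Slower decay is attractive because the algorithm adapts faster. Under our assumptions it is safe for the rates when $\kappa>1/2$, but for the LCPs of every network only when $\kappa>2/3$.
3. When $\sum a_k^{3/2}=\infty$, steady session rates are no evidence that the assignment of controlling links has settled.

The example has exact ties and many sessions, and we have not tried to minimise it. We do not know how to characterise the individual networks on which the LCPs converge for all gains satisfying Assumption 4.1.

## Appendix

**Proof of Lemma 4.1:** Fix $\epsilon>0$. For large $k$ we have $Y_k\le\lambda\epsilon$, so
$$(X_{k+1}-\epsilon)^+\le(1-\lambda a_k)(X_k-\epsilon)^+.$$
Since $\sum a_k=\infty$, it follows that $X_k\to0$. Summing the hypothesis gives
$$\lambda\sum_{k=p}^{q-1}a_kX_k\le X_p+\sum_{k=p}^{q-1}a_kY_k,$$
which proves the second claim. □

**Proof of Lemma 4.2:** The tails $t_k=\sum_{j\ge k}a_jM_j$ tend to zero almost surely. For large $k$,
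$$\theta_{k+1}+t_{k+1}=(1-\lambda a_k)(\theta_k+t_k)+\lambda a_kt_k.$$
So $\theta_k\to0$ by Lemma 4.1, and eventually $|\theta_{k+1}-\theta_k|\le2Ka_k$.

Let $\nu_k=K\sqrt{a_k/\lambda}$ and $\varphi_k(x)=\sqrt{x^2+\nu_k^2}$. Then
$$\varphi_{k+1}\le\varphi_k,\qquad|\varphi_k'|\le1,\qquad\varphi_k''\le1/\nu_k,\qquad x\varphi_k'(x)\ge|x|-\nu_k.$$
Taylor's formula gives, for large $k$,
$$\varphi_{k+1}(\theta_{k+1})\le\varphi_k(\theta_k)-\lambda a_k|\theta_k|+a_k\varphi_k'(\theta_k)M_k+3K\sqrt\lambda\,a_k^{3/2}.$$
Sum from $p$ to $q-1$ and divide by $\lambda$. The martingale series converges and $\varphi_p(\theta_p)\to0$, so the bound follows. □

**Proof of Lemma 4.3:** Define $\theta_l(0)=0$ and $\theta_l(k+1)=(1-a_k)\theta_l(k)+a_kM_l(k)$. By Lemma 4.2, $|\theta_l|$ is almost surely small. By (2), the increment of $z_l=\eta_l-\theta_l$ before truncation is
$$a_k\big(\bar\gamma_l(C_l-f_l)+\theta_l+O(a_{k-D})\big).$$

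Put $T=x_0-z_l$ in case (i), and $T=\min_{l\in\mathcal B}z_l-x_0$ in case (ii). In case (ii), bound $T_{k+1}$ using a link that attains the minimum at step $k$.

Truncation can raise the resulting bound only at the ceiling in case (i), or at zero in case (ii). For large $k$, either event gives $T_{k+1}\le0$, since $\theta\to0$, $x_0<C_l^{\max}$ in case (i), and $x_0>0$ in case (ii). Hence there are a constant $K'$ and a small $X'$ with
$$T_{k+1}\le\max\Big\{0,\ T_k+a_k\big(-\gamma_0c\,T_k^++K'(-T_k)^++X_k'\big)\Big\}.$$
Once $a_k\max(K',\gamma_0c)\le1$, this implies
$$T_{k+1}^+\le(1-\gamma_0ca_k)T_k^++a_kX_k'.$$
By Lemma 4.1, $T^+$ is small. The sequence in the statement is at most $T^++|\theta|$. □

**Proof of Lemma 5.1:** This is the usual compactness argument for differential inclusions (compare [3]), on the time scale $\Theta$. Leaving out $\Lambda$, the increments in (6) over $[p,q)$ have a sum of norm at most $K(\Theta_q-\Theta_p)+o(1)$, uniformly in $q$.

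Let $j$ be the last index in $(p,q]$ with $\Lambda_i(j-1)>0$, or let $j=p$ if there is none. By (4) and (5), $\tilde m_i(j)\ge\tilde m_i(p)-o(1)$. Between $j$ and $q$, truncation can only raise $\tilde m_i$. Together with the symmetric argument, this gives
$$|\tilde m(q)-\tilde m(p)|\le K(\Theta_q-\Theta_p)+o(1).$$
The Arzelà–Ascoli theorem and (4) now yield Lipschitz limit paths with values in $[-B,B]^d$.

Given a limit path, pass to a further subsequence along which the step functions with values $h(\tilde m(k)/b_k)/\beta$ converge weak-* to some $v$ with $|v|\le1$. Since $b_k\to0$, we have $v_i=\mathrm{sgn}\,\bar m_i$ almost everywhere on $\{\bar m_i\ne0\}$.

On a compact interval $[t_1,t_2]$ where $\bar m_i<B$, the approximating paths eventually have $\Lambda_i\le0$, by (5). Summing (6) and passing to the limit gives
$$\bar m_i(t_2)-\bar m_i(t_1)\ge\int_{t_1}^{t_2}\big((Av)_i-\delta/\beta\big)\,dt .$$
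This is the first inequality in (12). The second is symmetric. □
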